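# Hardness of approximation for feasible cut and multicut problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph on $n$ nodes, with edge capacities and a list of demand pairs. A node set is feasible if it contains no demand pair. Yu and Cheriyan asked whether the feasible cut with the smallest ratio of capacity to number of terminals can be approximated within a constant factor. We show that it cannot, unless **P** = **NP**. Further, unless **NP** has quasi-polynomial algorithms, neither this problem nor the undirected multicut problem can be approximated in polynomial time within $(\log n)^{1/4}/(\log\log n)^{16}$. The reduction is deterministic. It starts from the PCP theorem and parallel repetition, and does not use unique games. We also give a randomized $O(\log T)$-approximation algorithm for the minimum-ratio feasible cut problem, where $T$ is the number of terminals.

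**Key words.** feasible cut, multicut, hardness of approximation, entropy, Gaussian transportation inequality

## 1 Introduction

The multicut problem asks for a cheapest set of edges whose removal separates each of $k$ given node pairs in an undirected graph. Garg, Vazirani and Yannakakis [GVY 96] approximate it within $O(\log k)$. The published lower bounds are much weaker. The problem is APX-hard [DJPSY 94]. The Unique Games Conjecture excludes every constant factor [CKKRS 06, KV 15], and a quantitative strengthening of the conjecture gives a lower bound of $\Omega(\sqrt{\log\log n})$ [CKKRS 06]. A recent preprint [OAI 26a] presents a proof of the conjecture for fixed parameters, which would make every constant factor **NP**-hard.

Yu and Cheriyan [YC 95] approached multicuts one component at a time. A component must be *feasible*, meaning that it contains none of the pairs. Their greedy method repeatedly takes a feasible set whose cut has small capacity per terminal. They proved that an $\alpha$-approximation for this step, the *minimum-ratio feasible cut problem*, yields a $2\alpha(1+\ln T)$-approximation for multicuts. They left open whether $\alpha$ can be a constant.

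Theorem 2.1 answers their question: every constant factor is **NP**-hard. It also gives a lower bound of $(\log n)^{1/4-o(1)}$ for both problems, assuming that **NP** has no quasi-polynomial algorithms. This does not match the logarithmic upper bounds. Section 2 describes the reduction, and Sections 3 and 4 analyze it for unsatisfiable formulas. Section 5 gives an $O(\log T)$-approximation for the ratio problem by standard rounding methods.

The idea of the reduction is as follows. A node specifies questions for several players, together with a vector-valued function of each player's answer. Edges make small changes to the questions or the functions. A demand pair consists of two nodes for which every acceptable choice of answers gives nearly opposite values for some player. If the formula is satisfiable, then grouping the nodes by their values at the correct answers gives a cheap multicut. If it is not, then every sufficiently dense set contains a demand pair. We find this pair by repeatedly halving the entropy deficit of a random node of the set. This step, Lemma 3.3, is the main new ingredient.

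Several other ingredients have earlier sources.

- Giving each pair of players its own constraints follows Chuzhoy and Naor [CN 07]. To our knowledge, a similar arrangement is combined with nearly opposite functions in the node cover preprint [OAI 26b].
- Joining nearly antipodal points is the classical construction of Borsuk graphs; see [FLS 04] for related graphs. Khot and Moshkovitz [KM 16] use encodings in Gaussian space for hardness reductions.
- Lemma 2.4 uses the sampling method of [RV 08, HR 16].
- Transporting one coordinate at a time is a method of Marton [M 96].
- Lemma 4.1 is a form of a theorem of Keevash, Lifshitz, Long and Minzer [KLLM 24]. We include a proof.

### 1.1 Notation

The graph is $G=(V,E)$, with $n=|V|$ and capacities $u\ge0$. The cut $\delta(S)$ consists of the edges leaving $S$. The given pairs are called *demand edges*. Their end nodes form the set $Q$ of *terminals*, and $T=|Q|$.

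For a vector or matrix $v$, we write $|v|$ for the square root of the sum of its squared entries. The *density* of a subset is its measure under the uniform distribution. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{Div}$ use natural logarithms, while $\log$ has base 2. Quasi-polynomial time means $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

## 2 Hardness of feasible cut and multicut problems

We study two problems.

**(P1)** (*minimum-ratio feasible cut*) Minimize $u(\delta(S))/|S\cap Q|$ over the feasible sets $S$ that meet $Q$.

**(MC)** (*multicut*) Minimize $u(F)$ over the sets $F\subseteq E$ such that every component of $G\setminus F$ is feasible.

**Theorem 2.1** *The following hold for each of (P1) and (MC).*

*(a) Approximation within any constant factor is **NP**-hard.*

*(b) Unless **NP** has deterministic quasi-polynomial algorithms, no deterministic quasi-polynomial algorithm achieves the factor $(\log n)^{1/4}/(\log\log n)^{16}$ for all large $n$.*

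Both parts come from one reduction.

**Theorem 2.2** *Let $r=2^L$, where the integer $L$ exceeds an absolute constant. From a 3SAT formula of size $N$, one can construct an instance with $Q=V$ and*
$$r^2L^{12}\le\log n=O(r^2L^{12}+rL^4\log N),$$
*in deterministic time $(nN)^{O(1)}+2^{O(r^2L^{15})}$, with the following properties.*

*(i) If the formula is satisfiable, then $V$ has a partition into feasible sets $S$ with $\sum_S u(\delta(S))=O(nL^6/\sqrt r)$.*

*(ii) Otherwise, every nonempty feasible set $S$ has $u(\delta(S))=\Omega(|S|/L^6)$.*

**Proof** (Theorem 2.1) In case (i), some part has ratio $O(L^6/\sqrt r)$, and the edges between parts form a multicut of capacity $O(nL^6/\sqrt r)$. In case (ii), every ratio is $\Omega(L^{-6})$. Summing over components then shows that every multicut has capacity $\Omega(nL^{-6})$. So both problems have a gap of $\Omega(\sqrt r/L^{12})$.

For (a), take $r$ to be a large constant. The reduction then runs in polynomial time.

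For (b), take $\log N\le r<2\log N$. The reduction runs in quasi-polynomial time, $\log n=\Theta(r^2L^{12})$, and $L=\Theta(\log\log n)$. The gap is $\Omega((\log n)^{1/4}/(\log\log n)^{15})$. □

We now prove Theorem 2.2. All implied constants are absolute, and all estimates assume that $L$ is large enough.

### 2.1 Players and questions

A *game* has a set $\mathcal C$ of $m\ge3$ constraints. Each constraint is a distinct pair consisting of a left question and a right question, and it specifies which pairs of answers are accepted. Answers lie in $\{0,1\}^3$. A *labeling* assigns an answer to each question.

In the $t$-fold game, $t$ constraints are drawn independently and uniformly. One prover sees their left questions, and another sees their right questions. The provers win if their answers satisfy all $t$ constraints.

The PCP theorem [AS 98, ALMSS 98] and the parallel repetition theorem [R 98], applied to the clause–variable game, give the following.

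**Fact 2.3** *There are a constant $\gamma>0$ and a polynomial-time reduction from 3SAT to games with these properties. For a satisfiable formula, some labeling satisfies every constraint. For an unsatisfiable formula and any $t\ge1$, the provers win the $t$-fold game with probability at most $2^{-\gamma t}$.*

Fix this game, and set
$$b=4L,\quad h=b^2,\quad D=6L,\quad d=hL^4,\quad M=r^2L^8,\quad q=r^2,\quad s=r/L^2 .$$

There are $h$ *players*. Each pair of players has $r$ *slots*, so the number of slots is $p=r\binom h2$. An element $c\in\mathcal C^p$ places a constraint in each slot. In a slot belonging to players $i<j$, player $i$ receives the left question and player $j$ the right question.

The *view* $w_i=w_i(c)$ is the ordered list of questions received by player $i$. For a set $A$ of players, $w_A=(w_i)_{i\in A}$. A labeling $\sigma$ turns the view $w_i(c)$ into an answer string
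$$y_i(c,\sigma)\in\{0,1\}^{\ell},\qquad \ell=3r(h-1).$$

### 2.2 Encoding the answers

Divide $[-4,4]$ into $q$ equal intervals, and let $\Gamma$ be the set of their midpoints. Then $\Gamma=-\Gamma$ and $0\notin\Gamma$. A uniform element of $\Gamma$ has variance $\frac{16}{3}(1-q^{-2})\ge4$. Let $\Theta=\Gamma^{D\times M}$.

We map each answer string $y$ to a unit vector $\phi(y)\in\mathbb R^M$. A matrix $\theta\in\Theta$ then defines the function $y\mapsto\theta\phi(y)\in\mathbb R^D$. For a difference $v$ of two matrices in $\Theta$, put
$$Y(v)=\{y:\ \|v\phi(y)\|_\infty>1/(2L)\}\quad\text{if }|v|^2\le r,$$
and put $Y(v)=\emptyset$ otherwise. The next lemma says that a short change in the matrix noticeably affects only a few answer strings.

**Lemma 2.4** *There are functions $\chi_1,\dots,\chi_M$, each a product of $d$ factors of the form $(-1)^{y_j}$, such that*
$$\phi(y)=M^{-1/2}(\chi_1(y),\dots,\chi_M(y))$$
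*satisfies $|Y(v)|\le2^{\gamma r/4}$ for every $v$. They can be found in time $2^{O(r^2L^{15})}$.*

**Proof** Draw a random function $\chi$ by choosing its $d$ indices independently and uniformly. For a set or tuple $Y$ of strings, let $\chi(Y)$ be the average of $\chi$ over $Y$. Call a set $Y$ *large* if $|Y|\ge2^{\gamma r/8}$. With $\mathrm{dist}$ denoting Hamming distance,
$$\mathbb E_\chi\,\chi(Y)^2=\mathbb E_{y,y'\in Y}\big(1-2\,\mathrm{dist}(y,y')/\ell\big)^d .$$
For each $y$, at most $2(\ell+1)^s=2^{O(r/L)}$ strings are at distance at most $s$ or at least $\ell-s$. For any other string, the term has absolute value at most $e^{-2sd/\ell}\le e^{-2L^2/3}$. Hence
$$\mathbb E_\chi\,\chi(Y)^2\le r^{-20}\quad\text{for every large }Y. \tag{1}$$

For $\beta\in\{2^{-1},\dots,2^{-L}\}$, let $t_\beta=L^2/\beta^2$. Call a tuple $z$ of $t_\beta$ strings *light* if $\Pr_\chi[|\chi(z)|>\beta/2]\le r^{-6}$.

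Draw $\chi_1,\dots,\chi_M$ independently, and note that $M\le r^3$. For a light tuple $z$, the probability that at least $\ell t_\beta$ indices $a$ have $|\chi_a(z)|>\beta/2$ is at most
$$(Mr^{-6})^{\ell t_\beta}\le r^{-3\ell t_\beta}.$$
There are only $2^{\ell t_\beta}$ tuples of this length. So we may fix the functions such that this event fails for every $\beta$ and every light tuple.

Now let $Y$ be large, fix $\beta$, and draw the entries of $z$ independently from $Y$. For each $\chi$, Hoeffding's inequality gives
$$\Pr_z\big[|\chi(z)-\chi(Y)|>\beta/4\big]\le2e^{-L^2/32}\le r^{-20}.$$
Thus some $z$ has error at most $\beta/4$ for all of $\chi_1,\dots,\chi_M$, and also for a random $\chi$ with probability at least $1-r^{-10}$. By (1), $\Pr_\chi[|\chi(Y)|>\beta/4]\le16r^{-18}$. So this $z$ is light. It follows that fewer than $\ell t_\beta$ indices $a$ have $|\chi_a(Y)|>\beta$.

Group the indices according to the interval $(\beta,2\beta]$ containing $|\chi_a(Y)|$. Each of the $L$ groups contributes at most $4\ell L^2$ to $\sum_a\chi_a(Y)^2$. The remaining indices contribute at most $M/r^2$. Therefore
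$$\big|\mathbb E_{y\in Y}\,\phi(y)\big|^2\le\frac{4\ell L^3+M/r^2}{M}=O\!\left(\frac1{rL^3}\right).$$

Suppose $|v|^2\le r$, and let $e$ be a row of $v$ or of $-v$. The average of $\langle e,\phi(y)\rangle$ over any large set is $O(L^{-3/2})$. So the set where $\langle e,\phi(y)\rangle>1/(2L)$ is not large. This gives $|Y(v)|\le2D\cdot2^{\gamma r/8}\le2^{\gamma r/4}$.

To find the functions, try all $\ell^{dM}$ choices, and test each on every $v$ and $y$. □

### 2.3 The graph

The node set is $V=\mathcal C^p\times\Theta^h$. Its size $n=m^pq^{hDM}$ is as stated in Theorem 2.2. For a node $x=(c,\theta_1,\dots,\theta_h)$ and a labeling $\sigma$, define
$$f_i(x,\sigma)=\theta_i\,\phi(y_i(c,\sigma))\in\mathbb R^D .$$

*Demand edges.* Two distinct nodes $x=(c,\theta)$ and $x'=(c',\theta')$ form a demand edge if, for every labeling $\sigma$ satisfying all constraints in $c$ and $c'$, some player $i$ has
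$$\|f_i(x,\sigma)+f_i(x',\sigma)\|_\infty\le1. \tag{2}$$
At most $4p$ questions are involved, so this can be tested in time $n^{O(1)}$. Since $(c,\theta)$ and $(c,-\theta)$ always form a demand edge, $Q=V$.

*Capacities.* Let $\Phi$ be the standard normal distribution function. Let $\psi(g)\in\Gamma$ be the midpoint of the interval containing $8\Phi(g)-4$. Then $\psi$ takes a standard normal variable to a uniform element of $\Gamma$, and
$$|\psi(g)-\psi(g')|\le4|g-g'|+8/q. \tag{3}$$

Define two symmetric transition matrices on $V$.

- A step of $P_1$ picks a uniform slot and resamples its constraint uniformly. It keeps $\theta$.
- A step of $P_2$ keeps $c$ and changes all entries of $\theta$ independently. An entry and its successor have the joint law of $(\psi(g),\psi(g'))$, where $g,g'$ are standard normal with correlation $1-1/r$.

For $x\ne x'$, put $u(xx')=P_1(x,x')+P_2(x,x')$. Thus $u(\delta(S))/|S|$ is the sum of the probabilities that the two steps leave $S$ from a uniform node of $S$.

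Numerical integration gives nonnegative rational capacities within $n^{-3}$ of these values in time $n^{O(1)}$. This changes $u(\delta(S))$ by at most $|S|/n^2$, which affects neither part of Theorem 2.2. We analyze the exact values.

### 2.4 Satisfiable formulas

**Proof** (Theorem 2.2(i)) Let $\sigma$ satisfy every constraint, and write $f(x)=(f_i(x,\sigma))_{i\le h}\in\mathbb R^{hD}$. Call $x$ *central* if $\|f_i(x,\sigma)\|_\infty<1$ for some $i$. Make each central node a singleton part. Group the other nodes by the cell containing $f(x)$ in a uniformly shifted grid of half-open unit cubes.

Every part is feasible. Indeed, suppose that a demand edge $xx'$ lies in one part. For some $i$, both (2) and $\|f_i(x,\sigma)-f_i(x',\sigma)\|_\infty<1$ hold. Then $x$ is central, a contradiction.

Few nodes are central. For fixed $c$ and uniform $\theta$, the coordinates of $f(x)$ are independent. Each coordinate $Z$ has $\mathbb EZ^2\ge4$ and $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge1]\ge9/64>1/8$. So the central nodes have density at most $h(7/8)^D\le h/r$.

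Next, take one step from a uniform node $x$ to $x'$.

Under $P_1$, each $\chi_a(y_i)$ changes with probability at most $d/p\le d/r$. Hence $\phi(y_i)$ has mean squared change at most $4d/r$. The entries of $\theta$ are independent, have mean zero, and are bounded by 4 in absolute value. So each coordinate of $f$ has mean squared change at most $64d/r$.

Under $P_2$, the changes in the entries are independent and have mean zero. By (3), each has second moment at most $64/r+128/q^2\le64d/r$. Since $|\phi(y_i)|=1$, the same bound holds for each coordinate of $f$.

In both cases, $\mathbb E\|f(x)-f(x')\|_1\le8hD\sqrt{d/r}$. The grid separates two points with probability at most their $\ell_1$ distance. So each step changes parts with probability at most
$$8hD\sqrt{d/r}+2h/r=O(L^6/\sqrt r).$$
Adding the two bounds and fixing a suitable shift proves the claim. □

## 3 Dense sets contain demand edges

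A *box* is a subset of $\mathcal C^p$ obtained by fixing the constraints in some slots and leaving the others free.

**Proposition 3.1** *Suppose that the formula is unsatisfiable, and let $\Omega$ be a box with at most $s$ fixed slots. Every subset of $\Omega\times\Theta^h$ of density at least $e^{-s}$ contains a demand edge.*

We use Talagrand's inequality [T 96]: any probability measure $\nu$ on a Euclidean space has a coupling $(g,g')$ with the standard normal measure $\mathcal N$ such that $\mathbb E|g-g'|^2\le2\,\mathrm{Div}(\nu\|\mathcal N)$.

**Lemma 3.2** *Any random matrix $\theta\in\Theta$ can be coupled with a uniform $\theta^+\in\Theta$ so that*
$$\mathbb E|\theta^+-\theta|^2\le64\big(\ln|\Theta|-H(\theta)\big)+1 .$$

**Proof** Given $\theta$, draw a standard normal matrix $g$ conditioned on $\psi(g)=\theta$ entrywise. The law of $g$ has relative entropy $\ln|\Theta|-H(\theta)$ with respect to $\mathcal N$. Take $g'$ from Talagrand's inequality, and put $\theta^+=\psi(g')$. By (3),
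$$|\theta^+-\theta|^2\le32|g-g'|^2+128DM/q^2,$$
and the last term is at most 1. □

Let $A$ be a set of players, and let $\theta_A=(\theta_i)_{i\in A}$ be jointly distributed with $c$. Define the *deficit*
$$\Psi(A,\theta)=|A|\ln|\Theta|-H(\theta_A\mid w_A).$$
It measures how far the matrices are from uniform, given the views of the players in $A$. We can halve it in one of two ways. Either we discard $b$ players, or we move each matrix without looking at $b-1$ of the views.

**Lemma 3.3** *Let $|A|>b$ be a multiple of $b$, and put $\Psi=\Psi(A,\theta)$. At least one of the following is possible.*

*(a) (Deletion) There is a set $Z\subset A$ of $b$ players with $\Psi(A\setminus Z,\theta)\le\Psi/2$.*

*(b) (Movement) There are a partition of $A$ into batches of size $b$ and random matrices $\theta_i^+\in\Theta$ such that*
$$\Psi(A,\theta^+)\le\Psi/2,\qquad \mathbb E\sum_{i\in A}|\theta_i^+-\theta_i|^2\le64\Psi+h .$$
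*Here $\theta_i^+$ is a function of $\theta_A$, the view $w_i$, the views of the players of $A$ outside the batch of $i$, and a fresh independent random variable $\xi_i$.*

**Proof** Write $\theta_{<i}=(\theta_j)_{j\in A,\,j<i}$. For $K\subseteq A$, put
$$\kappa_i(K)=\ln|\Theta|-H(\theta_i\mid\theta_{<i},w_K).$$
This quantity is nonnegative and nondecreasing in $K$. The chain rule gives $\Psi=\sum_i\kappa_i(A)$. Since conditioning does not increase entropy, it also gives
$$\Psi(A\setminus Z,\theta)\le\sum_{i\in A\setminus Z}\kappa_i(A\setminus Z). \tag{4}$$

For a partition into batches, let $K_i$ consist of $i$ and the players of $A$ outside its batch. Choose the partition and the $b$-set $Z$ uniformly at random. Then $A\setminus K_i$ is a uniform $(b-1)$-subset of $A\setminus\{i\}$. Given $i\notin Z$, the set $Z$ is a uniform $b$-subset of $A\setminus\{i\}$. By (4) and monotonicity,
$$\mathbb E\,\Psi(A\setminus Z,\theta)\le\mathbb E\sum_i\kappa_i(K_i).$$
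So if (a) fails, we can fix a partition with $\sum_i\kappa_i(K_i)\ge\Psi/2$.

Let $U_i=(\theta_{<i},w_{K_i})$. For each value of $U_i$, apply Lemma 3.2 to the conditional law of $\theta_i$. Use $\xi_i$ to draw $\theta_i^+$ from this coupling, given $\theta_i$. Then $\theta_i^+$ is uniform and independent of $U_i$. Moreover,
$$\mathbb E\sum_i|\theta_i^+-\theta_i|^2\le64\sum_i\kappa_i(K_i)+h\le64\Psi+h .$$

It remains to bound the new deficit. The tuple $\theta^+_{<i}$ is a function of $(\theta_{<i},w_A,\xi_{<i})$, and $\xi_{<i}$ is independent of $(\theta_A,w_A,\xi_i)$. Hence
$$\begin{aligned}
\ln|\Theta|-H(\theta_i^+\mid\theta^+_{<i},w_A)
&\le\ln|\Theta|-H(\theta_i^+\mid\theta_{<i},w_A)\\
&=I(\theta_i^+;w_A\mid U_i)\\
&\le I(\theta_i;w_A\mid U_i)\\
&=\kappa_i(A)-\kappa_i(K_i).
\end{aligned}$$
The third line is the data processing inequality. Summing over $i$ gives $\Psi(A,\theta^+)\le\Psi/2$. □

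**Proof** (Proposition 3.1) First discard the nodes having $|\theta_i|^2<DM$ for some $i$. By Hoeffding's inequality, they have density at most $he^{-DM/15}\le e^{-s}/2$. Let $x=(c,\theta)$ be uniform on the rest of the given set.

The law of $x$ has relative entropy at most $2s$ with respect to the uniform law on $\Omega\times\Theta^h$. The views of all players together determine $c$. So, by the chain rule, the deficit of the set of all players is at most $2s$. The relative entropy of $c$ is also at most $2s$.

Starting with all players, apply Lemma 3.3 for $L$ rounds. A deletion round shrinks the current set $A$. A movement round adds $v_i=\theta_i^+-\theta_i$ to each current matrix. The variable $c$ never changes. The types of the rounds, the deleted sets and the batches depend only on distributions, so they are fixed. A *run* is an outcome of $x$ and of all the movements.

We show that, with probability $1-O(1/L)$, a run has two properties.

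*All movements are short.* The deficits decrease geometrically. So the expected sum of $|v_i|^2$ over all rounds and players is at most $256s+hL$. By Markov's inequality, every movement has $|v_i|^2\le r$, except with probability $O(L^{-2})$.

*No round has a match.* A *match* in a movement round consists of players $i<j$ in the same batch, and strings $y\in Y(v_i)$ and $y'\in Y(v_j)$, that satisfy the constraints in all $r$ slots of $i$ and $j$.

Fix a movement round, and let $\theta_A$ denote the matrices at its start. Regard $v_i$ as a function of the arguments listed in Lemma 3.3(b). Set it to zero at arguments of probability zero. The existence of a match is then an event determined by $(w_A,\theta_A,\xi)$.

Consider first the *reference law*. Under it, $c$ is uniform on $\Omega$, $\theta_A$ is uniform, $\xi$ has its usual law, and the three are independent. Take $i<j$ in one batch. Fix $\theta_A$, $\xi$ and all slots other than the free slots shared by $i$ and $j$. At least $r-s$ slots remain random.

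Now $Y(v_i)$ depends only on the left questions in these slots, and $Y(v_j)$ only on the right questions. Two provers can therefore answer according to uniformly chosen members of these two sets. When $i$ and $j$ have a match, the provers win with probability at least $2^{-\gamma r/2}$, by Lemma 2.4. Fact 2.3 bounds the reference probability of any match in this round by
$$h^2\,2^{\gamma r/2}\,2^{-\gamma(r-s)}\le2^{-\gamma r/4}.$$

The actual law of $(w_A,\theta_A,\xi)$ has relative entropy at most $4s$ with respect to the reference law. The views contribute at most $2s$, and the matrices contribute the current deficit. For any laws $\mu,\nu$ and any event $\mathcal E$,
$$\mu(\mathcal E)\ln\frac1{\nu(\mathcal E)}\le\mathrm{Div}(\mu\|\nu)+\ln2 .$$
So the round has a match with probability $O(s/r)=O(L^{-2})$. Over all rounds, the probability is $O(1/L)$.

*Two opposite runs.* Let $A$ now be the final set of players, with final matrices $\theta_A^*$. Its deficit is at most $2s/2^L=2/L^2$. By Pinsker's inequality, the law of $(w_A,\theta_A^*)$ is within total variation distance $1/L$ of the law of $w_A$ paired with independent uniform matrices. The latter law is unchanged by negating the matrices. Hence two runs can be coupled so that, with probability at least $1-2/L$, they have the same views on $A$ and opposite final matrices.

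We can therefore fix two such runs, both with short movements and no matches. Let $x=(c,\theta)$ and $x'=(c',\theta')$ be their starting nodes. For $i\in A$, the matrix $\theta_i+\theta_i'$ is minus the sum of the movements of player $i$ in the two runs. There are at most $2L$ of these. Consequently,
$$|\theta_i+\theta_i'|\le2L\sqrt r<2\sqrt{DM}\le|2\theta_i|,$$
and so $x\ne x'$.

Let $\sigma$ be any labeling that satisfies all constraints in $c$ and $c'$. Say that a movement $v_i$ in the first run *marks* player $i$ if $y_i(c,\sigma)\in Y(v_i)$. Define marks in the second run in the same way, using $c'$.

There are no matches, so each run marks at most one player per batch in each round. There are at most $h/b=b$ batches. Thus a round either deletes $b$ players or marks at most $2b$. Since $2bL=h/2$, some player $i\in A$ is never marked.

This player has the same view in both runs, and hence the same answer string $y$. Each of its movements $v$ satisfies $\|v\phi(y)\|_\infty\le1/(2L)$. Summing over its movements gives
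$$\|(\theta_i+\theta_i')\phi(y)\|_\infty\le1 .$$
This is (2), so $xx'$ is a demand edge. □

## 4 Sets with small cuts are dense in a box

This section uses only the capacities. We first treat $P_1$ as a walk on $\mathcal C^p$.

**Lemma 4.1** *Let $\alpha\ge1$ be an integer, and let $B\subseteq\mathcal C^p$ be nonempty. Suppose that a step of $P_1$ from a uniform point of $B$ leaves $B$ with probability at most $\alpha/(2p)$. Then $B$ has density at least $2^{-7\alpha-3}$ in some box with at most $\alpha$ fixed slots.*

**Proof** Let $\mathbb E_j$ average over slot $j$. Put
$$\Delta_j=\mathrm{id}-\mathbb E_j,\qquad \Delta_J=\prod_{j\in J}\Delta_j,\qquad \Lambda=\prod_j(\mathbb E_j+\tfrac12\Delta_j).$$
We claim that every function $g$ from $\mathcal C^p$ to a Euclidean space satisfies
$$\mathbb E|\Lambda g|^4\le\sum_J\mathbb E_{c_J}\Big(\mathbb E_{c_{-J}}|\Delta_Jg|^2\Big)^2, \tag{5}$$
where $c_{-J}$ denotes the slots outside $J$.

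For one slot, write $g=a+Z$, with $a$ constant and $\mathbb EZ=0$. Expanding, and using $2|a||Z|^3\le|a|^2|Z|^2+|Z|^4$, gives
$$\mathbb E|a+Z/2|^4\le|a|^4+\tfrac74|a|^2\,\mathbb E|Z|^2+\tfrac5{16}\mathbb E|Z|^4\le(\mathbb E|g|^2)^2+\mathbb E|Z|^4 .$$
For more slots, apply this inequality in the last slot, and use induction on each of the two resulting terms. For the first term, view $g$ as a function of the other slots with values in the space of functions of the last slot, under the $L^2$ norm. For the second, fix the last slot and use $\Delta_pg$. This proves (5).

Let $f$ be the indicator of $B$, and let $\mu=\mathbb Ef$. The functions $f_R=\Delta_R\prod_{j\notin R}\mathbb E_jf$ are orthogonal and sum to $f$. The hypothesis says that
$$\sum_R|R|\,\|f_R\|_2^2=\sum_j\langle f,\Delta_jf\rangle\le\alpha\mu/2 .$$
So $g=\sum_{|R|\le\alpha}f_R$ has $\|g\|_2^2\ge\mu/2$.

Let $\eta$ be the largest density of $B$ in a box with at most $\alpha$ fixed slots. If $|J|>\alpha$, then $\Delta_Jg=0$. Otherwise, fix $c_J$. The restrictions of the $f_R$ with $R\supseteq J$ remain orthogonal. Also, the restriction of $\Delta_Jf$ is a signed sum of $2^{|J|}$ averages of restrictions of $f$, each of norm at most $\sqrt\eta$. Hence
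$$\mathbb E_{c_{-J}}(\Delta_Jg)^2\le\mathbb E_{c_{-J}}(\Delta_Jf)^2\le4^\alpha\eta .$$

Since $\sum_J\|\Delta_Jg\|_2^2\le2^\alpha\|g\|_2^2$, inequality (5) gives $\|\Lambda g\|_4^4\le8^\alpha\eta\|g\|_2^2$. By Hölder's inequality,
$$2^{-\alpha}\|g\|_2^2\le\langle f,\Lambda g\rangle\le\mu^{3/4}\|\Lambda g\|_4 .$$
Taking fourth powers gives $\eta\ge2^{-7\alpha}(\|g\|_2^2/\mu)^3\ge2^{-7\alpha-3}$. □

For $P_2$, we use a standard consequence of Gaussian hypercontractivity; see [OD 14, Chapter 11].

**Fact 4.2** *Let $g,g'$ be standard normal vectors with correlation $\rho\in[0,1]$. A set of Gaussian measure $\mu$ contains both with probability at most $\mu^{2/(1+\rho)}$.*

**Proposition 4.3** *Let $S\subseteq V$ be nonempty, with $u(\delta(S))\le|S|\,s/(200p)$. Then $S$ has density at least $e^{-s}$ in $\Omega\times\Theta^h$, for some box $\Omega$ with at most $s$ fixed slots.*

**Proof** Let $a(c)$ be the density of the fiber $\{\theta:(c,\theta)\in S\}$, and let $\beta=e^{-s/3}$. Suppose that $0<a(c)\le\beta$. Apply Fact 4.2 to the preimage of the fiber under $\psi$. It shows that a step of $P_2$ from a uniform point of the fiber leaves it with probability at least
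$$1-\beta^{1/(2r)}\ge\frac{s}{12r}\ge\frac{s}{12p}.$$
By the hypothesis, these fibers contain less than a quarter of $S$.

Put $B_t=\{c:a(c)>t\}$. For uniform $c$, it follows that
$$\int_{\beta/2}^1\Pr[c\in B_t]\,dt=\mathbb E\,(a(c)-\beta/2)_+\ge\frac38\cdot\frac{|S|}{n}.$$
If $c'$ is obtained from $c$ by a step of $P_1$, then
$$\int_{\beta/2}^1\Pr[c\in B_t,\ c'\notin B_t]\,dt\le\mathbb E\,(a(c)-a(c'))_+\le\frac{u(\delta(S))}{n}.$$
So, for some $t\ge\beta/2$, the set $B_t$ is nonempty and is left with probability at most $s/(75p)$.

Apply Lemma 4.1 to $B_t$ with $\alpha=\lfloor s/20\rfloor$. Over the resulting box, $S$ has density at least $2^{-7\alpha-3}\beta/2\ge e^{-s}$. □

**Proof** (Theorem 2.2(ii)) By Propositions 3.1 and 4.3, every nonempty feasible set has $u(\delta(S))>|S|\,s/(200p)$. Since $s=r/L^2$ and $p\le128rL^4$, this is $\Omega(|S|/L^6)$. □

## 5 Approximating minimum-ratio feasible cuts

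For comparison, we give an upper bound for (P1). The rounding is of the kind used by Bansal et al. [BFK+ 14] for small-set expansion.

**Proposition 5.1** *Problem (P1) has a randomized polynomial-time $O(\log T)$-approximation algorithm.*

**Proof** Minimize $\sum_{vw\in E}u(vw)z(v,w)$ over numbers $x_v\ge0$ and semimetrics $z$ on $V$, subject to
$$\begin{aligned}
|x_v-x_w|&\le z(v,w)&&\text{for all } v,w,\\
x_v+x_w&\le z(v,w)&&\text{for every demand edge } vw,\\
\textstyle\sum_{v\in Q}x_v&=1 .
\end{aligned}$$
A feasible set $S$ gives the solution $x=\mathbf 1_S/|S\cap Q|$ and $z(v,w)=|x_v-x_w|$. So the optimum $z^*$ is a lower bound for (P1).

Draw $\tau$ uniformly from $(0,1]$, and let $X=\{v:\tau\le x_v<2\tau\}$. The procedure of [CKR 05] produces random disjoint clusters in $X$ that cover $X\cap Q$ and have $z$-diameter less than $2\tau$. For $v,w\in X$, the probability that some cluster contains exactly one of them is $O(\log T)\,z(v,w)/\tau$. Every cluster is feasible, because a demand edge within $X$ has length at least $2\tau$.

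Let $W=|X\cap Q|$, and let $C$ be the sum of the cut capacities of the clusters. A node $v$ lies in $X$ exactly when $\tau\in(x_v/2,x_v]$. Hence $\mathbb EW=1/2$. Also, $X$ contains exactly one end of an edge $vw$ with probability at most $\frac32z(v,w)$. Since $\int_{x_v/2}^{x_v}d\tau/\tau=\ln2$ for $x_v>0$, we get $\mathbb EC=O(z^*\log T)$.

Put $\lambda=4\,\mathbb EC$. The outcomes with $C>\lambda W$ contribute at most $1/4$ to $\mathbb EW$. As $W\le T$, with probability at least $1/(4T)$ we have $W>0$ and $C\le\lambda W$. In that case some cluster has ratio at most $\lambda$. Repeating $O(T\log n)$ times and returning the best cluster succeeds with high probability. □

## 6 Conclusions

Two questions remain. First, can the exponent $1/4$ be raised to 1, matching the algorithms? Our gap is about $\sqrt r$, while $\log n$ is about $r^2$ because of the dimension $M$ in Lemma 2.4. Second, is a polylogarithmic factor hard for (P1) under **P** $\ne$ **NP** alone? Our reduction lists all of $\mathcal C^p$, so it runs in polynomial time only for constant $r$.
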